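# Positive-Rate Secure Network Coding with a Deterministic Source and Arbitrary Wiretap Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the source of a wiretap network generates its own keys, a positive secure rate is possible exactly when no wiretap set separates the source from the terminal. This work asks what replaces that condition when the source is deterministic and the keys are generated elsewhere. We allow an arbitrary collection of wiretap sets and require zero error and perfect secrecy. For one key node we give an exact criterion, in which subgroups of a free product are propagated through the network. On acyclic networks the question is decidable but PSPACE-hard, and there is a 15-node network in which only nonlinear codes have positive rate. On networks with cycles it is undecidable. Both hardness results hold with wiretap sets of two edges. With two key nodes and wiretap sets of unrestricted size, the question is undecidable even on acyclic networks.

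## I. Introduction

We consider a directed network with a source $S$, a terminal $T$, and a key node $K$ that is the only node able to generate randomness. Security is understood in the sense of Cai and Yeung [1]. An eavesdropper reads one of the edge sets $\mathcal W_1,\dots,\mathcal W_r$ and must learn nothing about the message. Our question is whether $S$ can send $T$ even one secret bit.

For $K=S$ the answer is folklore. No $\mathcal W_i$ may separate $S$ from $T$, and this suffices: the source splits the bit into $r$ additive shares and routes share $i$ around $\mathcal W_i$. Chaudhuri, Langberg and Effros [2] introduced the model with $K\ne S$. For acyclic networks and an eavesdropper who reads any $z$ edges, they characterized the secure rates by cut conditions. One condition, that $z$ not exceed the minimum cut from $K$ to $S$, does not involve the rate at all. It reflects the fact that a source cannot split a bit into shares using randomness that the eavesdropper has read. We ask what this obstruction becomes for the general wiretap sets of [1].

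Earlier hardness results concern the value of the capacity. Computing it is NP-hard for restricted wiretap sets [3], and in several models it is as hard as general multi-session network coding [4], [5]. Network solvability and related entropy problems are undecidable [6]–[8]. These results prescribe rates, capacities or entropies, none of which plays a role in our question. Positive rate against eavesdropping nodes has been characterized combinatorially in [9], and the number of parties that need randomness in private computation is studied in [10]. Linear codes are known to fall short of capacity [11], and to be insufficient for one-shot imperfect secrecy with a deterministic relay [12].

We show that, with one key node, positive rate is governed by a recursion on subgroups. The recursion terminates on acyclic networks, but on networks with cycles it can encode the word problem of a self-similar group. To our knowledge, neither a criterion nor a hardness result was known for this question. Our signals are cosets of a random group element, as in Chan and Yeung [13]. We also use Stallings' graphs [14], a separability theorem of Wilson and Zalesskii [15], [16], and the hard problems of [17]–[20]. The fiber products in the two undecidability proofs follow Mihailova [21].

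Section II gives the model and Section III the results. Sections IV and V prove the criterion. Section VI derives the remaining theorems from lemmas that are proven in Section VII. One claim is verified in the Appendix.

## II. Network Model

An *instance* has the following components.

- (a) A finite directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$ of noiseless edges, possibly with cycles.
- (b) A source $S$ holding a uniform bit $M$.
- (c) A terminal $T$ that must recover $M$.
- (d) A key node $K$ holding a key $N$, independent of $M$ and uniform on a finite set chosen by the code designer. The nodes $S,K,T$ are distinct, and there is no other randomness.
- (e) An explicit list of wiretap sets $\mathcal W_1,\dots,\mathcal W_r\subseteq\mathcal E$. An edge need not belong to any of them.

Only in Theorem 4 do we allow two key nodes. Their keys are then uniform and independent.

### A. Network Code

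A code runs for finitely many rounds. The initial view $Y_v^0$ of node $v$ is $M$ for $v=S$, is $N$ for $v=K$, and is empty otherwise. In round $t$, edge $e=(u,v)$ carries a finite-valued function $X_e^t$ of $Y_u^{t-1}$. We write
$$X_e^{[t]}=(X_e^1,\dots,X_e^t),\qquad Y_v^t=\big(Y_v^0,(X_e^{[t]})_{e\in{\rm In}(v)}\big).$$
An $n$-round code is *secure* if $I(M;X^{[n]}_{\mathcal W_i})=0$ for every $i$. It is *feasible* if, in addition, $Y_T^n$ determines $M$. An instance is feasible if it has a feasible code.

Feasibility is equivalent to a positive rate over unit-capacity edges with zero error and perfect secrecy. A feasible code takes finitely many channel uses and can be repeated with fresh keys. Conversely, a code for a larger message set can be restricted to two messages.

### B. The Subgroups

Let
$$\Gamma=\langle s_0,s_1,\dots,s_r\mid s_0^2=\dots=s_r^2=1\rangle .$$
We call the $s_i$ *letters*. Each element has a unique *reduced word*, in which adjacent letters differ. The words of even length form a subgroup $\Gamma^+$ of index two, which is free on $s_0s_1,\dots,s_0s_r$.

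The *label* of edge $e$ is $J_e=\{s_i:e\in\mathcal W_i\}$. Set $H_S^0=\Gamma^+$, $H_K^0=\langle s_0\rangle$, and $H_v^0=\Gamma$ for all other nodes. For $t\ge1$, define
$$H_e^t=\langle H_u^{t-1},J_e\rangle\quad\text{for }e=(u,v),\qquad H_v^t=H_v^0\cap\bigcap_{e\in{\rm In}(v)}H_e^t. \tag{1}$$
These subgroups decrease with $t$. In an acyclic network they are constant from round $|\mathcal V|$ on. When a node's subgroup is eventually constant, we say that the node *has* that subgroup and denote it by $H_v$.

Informally, $s_0$ flips the message and keeps the key, while $s_i$ flips the message and adjusts the key so that $\mathcal W_i$ notices nothing. The subgroup $H_v^t$ consists of the composite changes that $v$ cannot notice.

### C. Automata

An *automaton* is a finite connected undirected graph with a base vertex, in which each edge carries a letter. Loops and parallel edges are allowed. We call its edges *transitions*, to distinguish them from network edges. Its subgroup consists of the products of letters along closed walks at the base. It is *folded* if no vertex meets two transitions with the same letter. We use the following facts, as in [14].

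1. Merging two transitions with a common vertex and letter preserves the subgroup. Thus a folded automaton can be computed from any finite generating set.
2. In a folded automaton, deleting $ss$ from a walk preserves its ends. Thus an element lies in the subgroup exactly when its reduced word labels a closed walk at the base.
3. Consequently, the base component of the product of folded automata represents the intersection of their subgroups.
4. The subgroup lies in $\Gamma^+$ exactly when the automaton is bipartite. If the subgroup is torsion-free, the automaton has no loops.

In particular, all subgroups in (1) are finitely generated and computable.

## III. Results

**Theorem 1.** *An instance with one key node, with or without cycles, has a feasible $n$-round code if and only if $H_T^n\subseteq\Gamma^+$.*

**Theorem 2.** *For acyclic instances with one key node:*

1. *Feasibility is decidable.*
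2. *For each infeasible instance there is an $\epsilon>0$ with the following property. Every code either has error probability above $\epsilon$, or gives some wiretap set views under $M=0$ and $M=1$ at total variation distance above $\epsilon$.*
3. *There is a feasible instance on 15 nodes in which no linear code has positive rate, over any finite field and at any blocklength.*
4. *Feasibility is PSPACE-hard, even if every wiretap set has two edges.*

**Theorem 3.** *For instances with one key node in which cycles are allowed, feasibility is undecidable, even if every wiretap set has two edges. In particular, the number of rounds needed by feasible instances has no computable bound.*

**Theorem 4.** *For acyclic instances with two key nodes, feasibility is undecidable.*

## IV. Proof of Theorem 1: Achievability

A *level* is a normal subgroup of finite index in $\Gamma$ that is contained in $\Gamma^+$. Reducing subgroups modulo a level can enlarge their intersection. The following known result controls this effect; see Section VII-A.

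**Lemma 1.** *For finitely generated $A_1,\dots,A_k\le\Gamma$ and a level $P$, there is a level $P'\subseteq P$ with $\bigcap_jA_jP'\subseteq(\bigcap_jA_j)P$.*

Fix $n$ and a level $P$, and put $P_{n+1}=P$. For $t=n,\dots,1$, use Lemma 1 to choose a level $P_t\subseteq P_{t+1}$ such that, for every node $v$,
$$H_v^0P_t\cap\bigcap_{e\in{\rm In}(v)}H_e^tP_t\subseteq H_v^tP_{t+1}. \tag{2}$$
Let $N$ be uniform on $\Gamma^+/P_1$, and put $\gamma=Ns_0^M\in\Gamma/P_1$. Given $M$, the element $\gamma$ is uniform among those of parity $M$. The *coset code of level $P$* sends the left cosets
$$X_e^t=\gamma H_e^tP_t .$$

We show by induction that these signals can be computed and that
$$Y_v^t\text{ determines }\gamma H_v^tP_{t+1}. \tag{3}$$
For $t=0$, the source knows the parity of $\gamma$, and the key node knows $\gamma\langle s_0\rangle=N\langle s_0\rangle$. Suppose that (3) holds for $t-1$. The tail $u$ of an edge $e$ knows $\gamma H_u^{t-1}P_t$, and hence the larger coset $X_e^t$. Node $v$ intersects its incoming cosets with $\gamma H_v^0P_t$. By (2), the result determines $\gamma H_v^tP_{t+1}$.

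The bijection $\gamma\mapsto\gamma s_i$ exchanges the two parities. It preserves every signal on $\mathcal W_i$, since $s_i\in H_e^t$ for $e\in\mathcal W_i$. So the code is secure. If $H_T^n\subseteq\Gamma^+$, then by (3) the terminal learns the parity of $\gamma$, which is $M$. ∎

## V. Proof of Theorem 1: Converse

Fix any secure $n$-round code. A *state* is a value of $(M,N)$. Two states with different messages are joined by an *$s_0$-step* if their keys agree. For $i\ge1$, they are joined by an *$s_i$-step* if all their signals on $\mathcal W_i$ agree. These relations are symmetric. By security, every state admits an $s_i$-step for every $i$.

For $g\in\Gamma$, a *$g$-walk* is a sequence of steps that spells the reduced word of $g$. For a function $f$ of the state, let ${\rm Inv}(f)$ be the set of $g$ such that $f$ agrees at the two ends of every $g$-walk.

The set ${\rm Inv}(f)$ is a subgroup. Closure under inverses follows by reversing walks. For $g,h\in{\rm Inv}(f)$, write their reduced words as $ab$ and $b^{-1}c$ with $ac$ reduced. Given an $ac$-walk, take any $b$-walk from the state between $a$ and $c$, and traverse it forward and back. This produces a $g$-walk followed by an $h$-walk, so $gh\in{\rm Inv}(f)$.

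We now show that
$$H_v^t\subseteq{\rm Inv}(Y_v^t)\qquad(0\le t\le n). \tag{4}$$
This is immediate for $t=0$. For $e=(u,v)$, the transcript $X_e^{[t]}$ is a function of $Y_u^{t-1}$, and it is preserved by $s$-steps for all $s\in J_e$. Thus the subgroup ${\rm Inv}(X_e^{[t]})$ contains $H_u^{t-1}$ and $J_e$, and hence $H_e^t$. Intersecting over the components of $Y_v^t$ gives (4).

If $H_T^n$ contains an odd element $g$, the ends of a $g$-walk have different messages and give $T$ the same view. The code is then not feasible. ∎

## VI. Proof of Theorems 2–4

We specify instances by their labels. Each letter other than $s_0$ defines the wiretap set of those edges whose label contains it. An edge is unlabeled unless we say otherwise.

An instance is *standard* if $S$ and $K$ have no incoming edges, the only edge leaving $K$ enters a node $O$, and ${\rm In}(O)$ consists of one unlabeled edge from each of $S$ and $K$. Then $H_O=\{1\}$. The next two lemmas are proven in Sections VII-B and VII-C.

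**Lemma 2.** *Given a loop-free folded automaton that does not use $s_0$, one can construct in polynomial time an acyclic subnetwork whose output node has the subgroup of the automaton. The subnetwork is fed only by $S$ and $O$, and may use fresh letters.*

**Lemma 3.** *A standard instance can be transformed in polynomial time into a one-key instance whose wiretap sets have two edges each, and which is feasible exactly when the original is. Acyclicity is preserved.*

We will twice use the following *relay layer*. Let $\Lambda$ be a set of letters, and let $B_j\subseteq\Lambda$ for $j\in\mathcal J$. Relay $j$ receives an edge from $S$ and an edge whose subgroup is $\langle B_j\rangle$. It sends an edge labeled $\Lambda\setminus B_j$ to a common collector.

The subgroup of this last edge is $\langle\langle B_j\rangle\cap\Gamma^+,\Lambda\setminus B_j\rangle$. Its automaton has two vertices joined by the letters of $B_j$, with the other letters of $\Lambda$ as loops at the base. A vertex of the product automaton is described by the set $x\subseteq\mathcal J$ of coordinates that are not at the base. Put $Z_c=\{j:c\in B_j\}$. The collector's automaton is then the component of $\emptyset$ under the rule
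$$x\text{ has a }c\text{-transition iff }x\subseteq Z_c,\text{ and it leads to }Z_c\setminus x. \tag{5}$$

### A. Proof of Theorem 2

*Part 1.* Compute an automaton for $H_T$ and test whether it is bipartite.

*Part 2.* Suppose that the error probability and all the distances are at most $\epsilon$. For $i\ge1$, couple the keys under $M=0$ and $M=1$ so that the signals on $\mathcal W_i$ agree with probability at least $1-\epsilon$. For $i=0$, use the identity coupling. Each coupling defines a Markov kernel on states that flips the message and is reversible for the uniform distribution.

Let $\delta_f(g)$ be the probability that $f$ differs at the ends of the stationary chain that follows the reduced word of $g$. Reversibility gives $\delta_f(g^{-1})=\delta_f(g)$. Inserting a random $b$-walk as in Section V gives $\delta_f(gh)\le\delta_f(g)+\delta_f(h)$. For a tuple $f$, the quantity $\delta_f$ is at most the sum over its components.

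By induction in topological order, every $g\in H_v$ satisfies $\delta_{Y_v^n}(g)\le c\epsilon$, where $c$ depends on the instance, $v$ and $g$, but not on the code. An infeasible instance has an odd $g\in H_T$. The ends of its chain have different messages, so $1\le(c+2)\epsilon$.

*Part 3.* Arrange twelve relays in a $3\times4$ grid $\mathcal J$. Each relay has an edge from $S$, an edge from $K$, and an edge to $T$. A *line* is a row or a column. For each line $L$ there is a wiretap set, with letter $s_L$. It contains the key edges of the relays on $L$ and the outgoing edges of the relays off $L$.

This is a relay layer with $Z_{s_0}=\mathcal J$ and $Z_{s_L}=L$. No line contains another line or the complement of a line. By (5), the only transitions in the component of $\emptyset$ join $\emptyset$ to $\mathcal J$, $\emptyset$ to each $L$, and each $L$ to $\mathcal J\setminus L$. This graph is a tree, so the instance is feasible.

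Now let $M$ and $N$ be vectors, and let all encoders and the decoder be linear. Relay $j$ sends $\mathbf A_jM+\mathbf C_jX_j$, where $X_j$ is the signal on its key edge. The terminal applies a matrix $\mathbf D_j$ to this and sums over $j$.

Fix a message $m$ and a line $L$. The all-zero observation on the wiretap set of $L$ is possible when $M=0$. By security it is also possible when $M=m$. Correct decoding in such a state gives
$$m=\sum_{j\in L}\mathbf D_j\mathbf A_jm .$$
Summing over rows and over columns gives $3m=4m$. So $m=0$ is the only message.

*Part 4.* An *inverse automaton* over an alphabet $\mathcal X$ has one initial and one accepting state. Each $x\in\mathcal X$ acts on the states as a partial injection, and $x^{-1}$ acts as its inverse. Deciding whether a given list of inverse automata accept a common word is PSPACE-complete [17].

In each automaton of the list, replace every $x$-move by a path with letters $y_x,y_x'$ through a new vertex. Add a path with letters $c_1,c_2,c_3$ from the accepting state to the initial state, which is the base. The results are folded and loop-free. Realize them by Lemma 2 and connect the output nodes to $T$.

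In the product automaton, the $c_i$-transitions form a single path of length three from the tuple of accepting states to the base. The other transitions form a bipartite graph, with both ends of this path on the same side. So the base component has an odd closed walk exactly when the two ends are connected without the path. This happens exactly when a common word exists. Thus infeasibility is PSPACE-hard, and so is feasibility. Lemma 3 completes the proof. ∎

### B. Proof of Theorem 3

Let $F$ be a finitely generated free group. A *circuit* over $F$ is an acyclic computation with one input subgroup and one output subgroup. It may use finitely generated constants, intersections, and joins $A\mapsto\langle A,g\rangle$ with fixed $g\in F$. The next two lemmas are proven in Sections VII-D and VII-E.

**Lemma 4.** *Given a circuit $\Phi$ over $F$ and $w\in F\setminus\{1\}$, one can construct a standard instance that is feasible if and only if $w\notin\Phi^k(F)$ for some $k$.*

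Let $E$ be a finitely generated free group, let $E'$ be a copy of it under $g\mapsto g'$, and let $F=E*E'$. Define homomorphisms $\pi,\pi':F\to E$ by $\pi(g)=\pi'(g')=g$ and $\pi(g')=\pi'(g)=1$ for $g\in E$.

**Lemma 5.** *Given a finite-index subgroup $E_1\le E$ and a homomorphism $\varphi:E_1\to E$, one can construct a circuit over $F$ that maps $\pi^{-1}(B)$ to $\pi'^{-1}(\varphi^{-1}(B))$ for every normal subgroup $B$ of $E$.*

A *self-similar action* of $E$ assigns to each generator $a$ a permutation $i\mapsto i^a$ of $\{1,\dots,d\}$ and elements $a|_1,\dots,a|_d\in E$. These data extend to all of $E$ by $(gh)|_i=g|_i\,h|_{i^g}$. They define an action on strings by $(iv)^g=i^g\,v^{g|_i}$. Bartholdi and Mitrofanov [18, Theorem A] show that no algorithm decides, from these data and a generator $w$, whether $w$ acts trivially.

Let $B_k$ be the normal subgroup of $E$ that fixes all strings of length $k$. Then $B_0=E$, and $B_1$ has finite index. Each map $\varphi_i(g)=g|_i$ is a homomorphism on $B_1$, and
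$$B_{k+1}=\bigcap_i\varphi_i^{-1}(B_k).$$
Intersecting $d$ circuits from Lemma 5 gives a single circuit that maps $\pi^{-1}(B_k)$ to $\pi'^{-1}(B_{k+1})$ for all $k$. Follow it by the same circuit with $E$ and $E'$ exchanged. The resulting circuit $\Phi$ satisfies $\Phi^k(F)=\pi^{-1}(B_{2k})$.

The instance of Lemma 4 is therefore feasible exactly when $w$ acts nontrivially. Lemma 3 reduces its wiretap sets to two edges. Finally, each $H_T^n$ is computable, so a computable bound on the number of rounds would decide feasibility. ∎

### C. Proof of Theorem 4

By Slobodskoi's theorem ([19]; see [20, Theorem 2.1]), there is a finite presentation $\langle\mathcal X\mid\mathcal R\rangle$ for which no algorithm decides whether a given word $w$ is nontrivial in some finite quotient. Let $F$ be free on $\mathcal X$. We may assume that $w\neq1$ in $F$.

Embed $F$ in $\Gamma^+$ by $x\mapsto y_xy'_x$, and let $\Sigma$ be the set of these letters. Take fresh letters $c$ and $\hat y$ for $y\in\Sigma$, and put
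$$A_2=\langle\hat yy:y\in\Sigma\rangle,\qquad A_1=\langle A_2,\mathcal R\rangle .$$
These groups and $\langle wc\rangle$ are torsion-free, so Lemma 2 applies to them.

The network has two *sides* that share only $S$. Side $j$ has its own key node $K_j$ and its own node $O_j$.

- Side 1 has nodes $U_1$ and $U_1'$ with subgroups $A_1$ and $\langle wc\rangle$.
- Side 2 has nodes $U_2$ and $U_2'$ with subgroups $A_2$ and $\langle c\rangle$. The node $U_2'$ is fed by one edge from $O_2$ labeled $c$.
- A node $V$ is fed by $U_1$ and $U_2$.
- The terminal is fed by $U_1'$, by $U_2'$, and by an edge $e^*=(V,T)$ labeled with $c$ and all $\hat y$.

We show that this instance is feasible exactly when $w$ is nontrivial in a finite quotient.

*Achievability.* Let $\theta$ be a homomorphism from $F$ to a finite symmetric group of degree at least three, with $\theta(\mathcal R)=\{1\}$ and $\theta(w)\ne1$. Every permutation is a product of two permutations of order at most two, so $\theta$ extends to $\langle\Sigma\rangle$. Set $\theta(\hat y)=\theta(y)$. Let $\theta(c)$ be a transposition that does not commute with $\theta(w)$, and map all remaining letters to $1$. The level $P=\ker\theta\cap\Gamma^+$ contains $A_1$ and $A_2$.

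Run a coset code of level $P$ on each side until its subgroups are constant, and call the underlying elements $\gamma_1,\gamma_2$. By (3), node $U_j$ can send $\theta(\gamma_j)$ to $V$. The terminal can then be sent
$$\theta(\gamma_1)\theta(\gamma_2)^{-1},\qquad\gamma_1\langle wc\rangle P,\qquad\gamma_2\langle c\rangle P .$$
For each letter $s$, the bijection $(\gamma_1,\gamma_2)\mapsto(\gamma_1s,\gamma_2s)$ flips $M$ and preserves all signals on edges labeled $s$. So the code is secure.

Suppose that $(\gamma_1,\gamma_2)$ and $(\gamma_1g_1,\gamma_2g_2)$ have different messages and give $T$ the same view. Then $g_1\in\langle wc\rangle P$, the element $g_2\in\langle c\rangle P$ is odd, and $\theta(g_1)=\theta(g_2)=\theta(c)$. So $\theta(c)$ is a power of $\theta(w)\theta(c)$ and commutes with $\theta(w)$, a contradiction.

*Converse.* Fix a feasible code, and add idle rounds until the subgroups of both sides are constant. No edge enters a side from outside it. The code therefore restricts to a secure one-key code on each side, and (4) applies there.

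On each side and for each $y\in\Sigma$, choose an involution of the states that moves every state by a $y$-step. One exists because the key is uniform, so each observation arises from equally many keys under the two messages. This gives a right action of $\langle\Sigma\rangle$ on the states of each side. Pairs $(g_1,g_2)$ of equal parity then act on the global states $\sigma=(M,N_1,N_2)$.

Let $\Delta$ be the group of pairs that preserve the transcript of $e^*$ at every state. For $g\in\mathcal R$, the pair $(g,1)$ preserves the views of $U_1$ and $U_2$ by (4). Hence $(g,1)\in\Delta$.

Also $(y,y)\in\Delta$ for $y\in\Sigma$. Indeed, given $\sigma$, security provides a state $\sigma'$ with the other message and the same signals on all edges labeled $\hat y$, including $e^*$. On each side, the sequence $\sigma',\sigma,\sigma(y,y)$ is a $\hat yy$-walk. By (4), node $V$ has the same view at $\sigma'$ and at $\sigma(y,y)$. So the transcript of $e^*$ agrees at all three states.

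It follows that $B=\{g\in F:(g,1)\in\Delta\}$ is normal in $F$ and contains $\mathcal R$. It has finite index, since it contains the kernel of the action of $F$ on side 1.

Suppose that $w\in B$. Starting from any $\sigma$, move to $\sigma(w,1)$. Then move to a state with the other message and the same signals on all edges labeled $c$. The transcript of $e^*$ is unchanged. Side 1 has made a $wc$-walk and side 2 a $c$-step, so the views of $U_1'$ and $U_2'$ are unchanged too. The message has flipped, which contradicts decodability. Hence $w$ is nontrivial in the finite quotient $F/B$. ∎

## VII. Proof of Lemmas

### A. Proof of Lemma 1

The case $k=2$ holds in every finitely generated virtually free group by [15]. The formulation used here is that of [16, Definition 2.1 and Proposition 2.4].

For $k>2$, choose $P''$ for the pair $A_1\cap\dots\cap A_{k-1}$, $A_k$ and the level $P$. Then choose $P'$ by induction for $A_1,\dots,A_{k-1}$ and the level $P''$. ∎

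### B. Proof of Lemma 2

Let $\mathfrak A$ be the automaton, $o$ its base, and $\Sigma$ its set of letters. If $\mathfrak A$ has no transitions, use $O$ as the output. Otherwise take a fresh letter $p_u$ for each vertex $u$, and a fresh letter $a_{f,u}$ for each transition $f$ and each end $u$ of $f$. Let $\Lambda$ consist of $\Sigma$ and these letters.

We define an auxiliary automaton $\mathfrak B$ with base $*$. For each transition $f=\{u,v\}$ of $\mathfrak A$ with letter $b$, it has a cycle
$$*\overset{a_{f,u}}{-}\alpha_{f,u}\overset{p_u}{-}\beta_{f,u}\overset{b}{-}\beta_{f,v}\overset{p_v}{-}\alpha_{f,v}\overset{a_{f,v}}{-}* .$$
For each letter $c$ that lies in $\Sigma$ or is some $p_u$, it also has a $c$-transition from $*$ to a leaf $\ell_c$. Thus $\mathfrak B$ is folded, and every letter of $\Lambda$ occurs at $*$.

A *marking* is a set of letters and of vertices other than $*$, with the following property. A transition of $\mathfrak B$ has exactly one marked end if its letter is marked, and no marked end otherwise. The next claim is proven in the Appendix.

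**Claim 1.** *One can list in polynomial time a family $\mathcal J$ of markings such that, for each vertex $x\ne*$ and each letter $c\in\Lambda$ not occurring at $x$, some member marks $x$ but not $c$.*

Build a relay layer with one relay per marking $j$. Here $B_j$ is the set of letters marked by $j$, and $\langle B_j\rangle$ is supplied by an edge from $O$ labeled $B_j$. Let $\chi(x)\subseteq\mathcal J$ be the set of markings that mark $x$.

For a $c$-transition $\{x,x'\}$, the set $Z_c$ is the disjoint union of $\chi(x)$ and $\chi(x')$. If $c$ does not occur at $x$, then $\chi(x)\not\subseteq Z_c$ by the claim. Every $x\neq*$ misses some letter, so $\chi(x)=\emptyset$ only for $x=*$. By (5), a word labels a closed walk at $\emptyset$ exactly when it labels a closed walk at $*$. The collector therefore has the subgroup generated by the words $a_{f,u}p_ubp_va_{f,v}$.

Connect the collector to the output node by an edge labeled with $p_o$ and all $a_{f,u}$. The subgroup of this edge is generated by those letters and the words $p_ubp_v$. A folded automaton for it is obtained from $\mathfrak A$ by adding a $p_u$-transition from $o$ to each $u$, and an $a_{f,u}$-loop at $o$ for each $f,u$.

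Give the output node a second edge, from $O$, labeled $\Sigma$. Intersection with $\langle\Sigma\rangle$ removes the added transitions and leaves $\mathfrak A$. ∎

### C. Proof of Lemma 3

Discard empty wiretap sets. On each edge $e\in\mathcal W_i$, replace the letter $s_i$ by a private copy $s_{i,e}$. Replace the edge $(K,O)$ by a path
$$K\to O_0\to O_1\to\dots\to O_r=O,$$
where each $O_i$ also has an edge from $S$. Label $(O_{i-1},O_i)$ with all copies of $s_i$. Each new letter now occurs on exactly two edges.

Let $\tilde\Gamma$ be the new group, and let $\rho:\tilde\Gamma\to\Gamma$ be the parity-preserving homomorphism that identifies the copies. Regard $\Gamma$ as a subgroup of $\tilde\Gamma$ by choosing one copy of each letter. Let $D$ be generated by all products $s_{i,e}s_{i,e'}$.

Node $O_0$ has the trivial subgroup. The subgroup of $O_i$ arises from that of $O_{i-1}$ by adjoining the copies of $s_i$ and keeping the even elements. These subgroups increase with $i$. They stay inside $\ker\rho$, because $\langle s_i\rangle\cap\Gamma^+=\{1\}$. From round $r+1$ on, the subgroup of $O$ thus lies between $D$ and $\ker\rho$.

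Adjoining $s_{i,e}$ to a subgroup that contains $D$ also adjoins $s_i$. Induction on (1) now gives, for each original node $v\ne K$,
$$\langle H_v^t,D\rangle\subseteq\tilde H_v^t,\qquad\rho(\tilde H_v^{t+r})\subseteq H_v^t .$$
Apply Theorem 1 at $v=T$. ∎

### D. Proof of Lemma 4

We use a consequence of the normal form in a free product. If $A_1,A_1'$ are subgroups of one factor and $A_2,A_2'$ of the other, then
$$(A_1*A_2)\cap(A_1'*A_2')=(A_1\cap A_1')*(A_2\cap A_2'). \tag{6}$$

Embed $F$ in $\Gamma^+$ by sending each generator to a product of two fresh letters. For the $j$-th join of $\Phi$, with element $g_j$, take fresh letters $z_j,z_j'$ and put $d_j=z_jz_j'g_j$. Let $D$ be generated by the $d_j$. We represent $A\le F$ by $\hat A=\langle A,D\rangle=A*D$. The gates are realized as follows.

- *Constants*, including $\hat F$, are torsion-free and are supplied by Lemma 2.
- An *intersection* is a node fed by its operands. This is correct by (6).
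- The $j$-th *join* is a node fed by the constant $\hat F$ and by an edge from its operand labeled $\{z_j,z_j'\}$.

To check the join, put $L=\langle A,g_j,d_i:i\ne j\rangle$ and $L'=\langle F,d_i:i\ne j\rangle$. The labeled edge has subgroup $L*\langle z_j,z_j'\rangle$, while $\hat F=L'*\langle z_jz_j'\rangle$. By (6), their intersection is $L*\langle z_jz_j'\rangle=\langle A,g_j,D\rangle$, as required.

Feed the input node $Q$ of the circuit by the constant $\hat F$ and by the output node. Put $A_k=\Phi^k(F)$, which decreases with $k$. All operations in (1) are monotone, and each constant node decreases to its final subgroup. Induction on $t$ therefore gives $H_Q^t\supseteq\hat A_t$. Induction on $k$ gives $H_Q^t\subseteq\hat A_k$ for all sufficiently large $t$.

Finally, take a fresh letter $c$. Feed $T$ by an edge from $Q$ labeled $c$, and by the constant $\langle wc\rangle$. If $w\in A_k$ for all $k$, then every $H_T^t$ contains the odd element $wc$. If $w\notin A_k$, then $w\notin\hat A_k$. For large $t$ the normal form then gives
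$$H_T^t\subseteq(\hat A_k*\langle c\rangle)\cap\langle wc\rangle=\{1\}.$$
Theorem 1 completes the proof. ∎

### E. Proof of Lemma 5

Let $\mathcal T\ni1$ be a set of representatives of the right cosets of $E_1$. For $\tau\in\mathcal T$ and a generator or inverse generator $b$ of $E$, write $\tau b=h\bar\tau$ with $h\in E_1$ and $\bar\tau\in\mathcal T$. Let $\mathcal H$ be the finite set of elements $h$ that occur, and let $\mathcal U$ be the set of all $\tau$ and $\tau b$.

On input $A=\pi^{-1}(B)$, the circuit uses the constant $C$ and computes $L$, where
$$C=\langle u'Eu'^{-1}:u\in\mathcal U\rangle,\qquad L=\langle A\cap C,\ h'\varphi(h):h\in\mathcal H\rangle .$$
We show that $L$ equals the fiber product
$$\Delta=\{f\in F:\ \pi'(f)\in E_1,\ \pi(f)B=\varphi(\pi'(f))B\}.$$
This is a subgroup because $B$ is normal. It contains the generators of $L$, since $C\subseteq\ker\pi'$.

For $q\in E$, both $\tau'q\tau'^{-1}q^{-1}$ and $(\tau'q\tau'^{-1})\big((\tau b)'q^{-1}(\tau b)'^{-1}\big)$ lie in $A\cap C$. Hence $L\tau'q=Lq\tau'$ and $L\tau'qb'=L(\tau b)'q$. Also $Lh'=L\varphi(h)^{-1}$. Together these give
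$$L\tau'qb'=Lh'\bar\tau'q=L\varphi(h)^{-1}\bar\tau'q=L\bar\tau'\varphi(h)^{-1}q .$$
The family of cosets $L\tau'q$ is thus closed under right multiplication by $E$ and by $E'$, so it covers $F$. If $f\in\Delta$ lies in $L\tau'q$, then $\tau'q\in\Delta$. This forces $\tau=1$ and $q\in B\subseteq A\cap C$. So $f\in L$, and $L=\Delta$.

The circuit next computes
$$A\cap L=\{f:\ \pi(f)\in B,\ \pi'(f)\in\varphi^{-1}(B)\}$$
and adjoins the generators of $E$. The result lies in $\pi'^{-1}(\varphi^{-1}(B))$. It is all of that group, since any $f$ in it satisfies $f\pi(f)^{-1}\in A\cap L$. ∎

## VIII. Conclusion

We have characterized when a deterministic source, served by one key node, can communicate at positive rate with zero error and perfect secrecy against given wiretap sets. For an eavesdropper who reads any two edges of an acyclic network, the cut conditions of [2] settle the question. When only listed pairs can be read, it becomes PSPACE-hard, and with cycles it becomes undecidable.

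We have not determined the exact complexity of the acyclic problem with one key node. Nor have we bounded the key size, which our construction obtains from Lemma 1. It also remains open whether the criterion changes under weak secrecy, where the leakage need only be sublinear in the message length.

## Appendix: Proof of Claim 1

Choose a set $U$ of vertices of $\mathfrak A$ and a set $B\subseteq\Sigma$. Suppose that each transition with a letter in $B$ is oriented toward an end in $U$, and leave the other transitions unoriented. Mark the following:

- $b$ and $\ell_b$, for each $b\in B$;
- $p_u$ and $\ell_{p_u}$, for each $u\in U$;
- for each $u\in U$ and each transition $f$ at $u$, the vertex $\beta_{f,u}$ if $f$ points to $u$, and otherwise both $\alpha_{f,u}$ and $a_{f,u}$.

This is a marking. Since $\mathfrak A$ is folded and loop-free, its transitions with a given letter form a matching. The following choices are therefore possible, and we let $\mathcal J$ contain one marking for each.

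- ${\rm I}(u)$: take $U=\{u\}$ and $B=\emptyset$.
- ${\rm II}(b,u,v)$, for $u\ne v$: take $B=\{b\}$. Orient the $b$-transitions so that the one at $u$, if any, points to $u$, and the one at $v$, if any, points away from $v$. Let $U$ be the set of their heads.
- ${\rm III}(u)$: take all vertices and all of $\Sigma$, with every transition at $u$ pointing to $u$.

The table gives a marking that marks $x$ but not $c$, for every letter $c$ that does not occur at $x$. A dot denotes any admissible vertex.

| Vertex $x$ | Letter $c$ | Marking |
|---|---|---|
| $\ell_{p_u}$ or $\alpha_{f,u}$ | $a_{g,u}$, where $g$ has letter $b$ | ${\rm II}(b,u,\cdot)$ |
| $\ell_{p_u}$ or $\alpha_{f,u}$ | any other | ${\rm I}(u)$ |
| $\ell_b$ | $p_v$ or $a_{g,v}$ | ${\rm II}(b,\cdot,v)$ |
| $\ell_b$ | in $\Sigma\setminus\{b\}$ | ${\rm II}(b,\cdot,\cdot)$ |
| $\beta_{f,u}$ | $a_{g,u}$ | ${\rm III}(u)$ |
| $\beta_{f,u}$, where $f$ has letter $b$ | $p_v$ or $a_{g,v}$, with $v\ne u$ | ${\rm II}(b,u,v)$ |
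| $\beta_{f,u}$, where $f$ has letter $b$ | in $\Sigma\setminus\{b\}$ | ${\rm II}(b,u,\cdot)$ |

In the first row with $x=\alpha_{f,u}$ we have $g\ne f$. So $f$ does not have letter $b$, and $\alpha_{f,u}$ is marked. The other rows follow directly from the definitions. The family $\mathcal J$ has polynomial size. ∎
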